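# A COUNTEREXAMPLE AND A CONVERGENCE CRITERION FOR A NONMONOTONE FILTER TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pu (2011) assert that every cluster point of their nonmonotone filter trust region method is a KKT point. This theorem is false as stated: on a problem in one variable, with all their assumptions satisfied, the method alternates between two non-KKT points. We give a short proof of a corrected theorem for the same method. Assume twice continuously differentiable data, bounded iterates, bounded and uniformly positive definite model Hessians, and a common bound on the multipliers of all quadratic subproblems solved. Then all cluster points of an infinite run are KKT points if and only if the differences of successive objective values tend to zero. This condition holds in both cases considered in the original argument.

AMS Mathematics Subject Classification: 90C55, 90C30.

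*Key words and phrases*: Nonmonotone filter, Trust region, SQP, Global convergence, Counterexample.

## 1. Introduction

We study the problem

$$\min\ f(x)\qquad \text{s.t.}\quad C(x)=(c_1(x),\dots,c_m(x))^T\le 0,\qquad x\in\mathbb R^n. \tag{1}$$

Write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. Values at an iterate $x_k$ are denoted by $f_k,g_k,C_k,A_k$, and so on.

The linearized constraints in a sequential quadratic programming (SQP) method for (1) can be inconsistent. Burke and Han [1] and Zhang and Zhang [14] deal with this by relaxing them. To decide whether to accept a step, Fletcher and Leyffer [4] introduced the filter. Fletcher, Leyffer and Toint [5] proved global convergence of a filter SQP method, and Kiessling, Leyffer and Vanaret [8] streamlined that analysis for a funnel method. Gonzaga, Karas and Vanti [6] gave a filter method for which all cluster points are stationary.

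Nonmonotone acceptance rules go back to Grippo, Lampariello and Lucidi [7]. Ulbrich and Ulbrich [12] used weighted reference values in a method without a penalty function. Shen, Leyffer and Fletcher [10] use a nonmonotone filter but keep a standard one to secure global convergence. Wang and Pu [13], building on [11, 14], compare a trial point only with reference values formed from the last few iterates. Their main result [13, Theorem 2] states that every cluster point of an infinite run is a KKT point.

**That theorem cannot be proved at its stated strength, because it is false.** The counterexample in Section 5 satisfies all assumptions of [13], including the multiplier bound of [13, Theorem 1]. We therefore determine exactly when the conclusion holds. Under assumptions A1–A3 of [13] and a common bound on the multipliers of all quadratic subproblems solved, we prove the following for infinite runs.

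- All cluster points are KKT points if and only if $f_{k+1}-f_k\to0$ (Theorem 1).
- This holds if one of the two filter inequalities is satisfied at all late iterations. These are the two cases considered in [13] (Corollary 1).
- For data of class $C^{n+m}$, it is enough that the constraint violation tends to zero (Theorem 2).

The sufficiency proof in Theorem 1 rests on Farkas' lemma and one comparison inequality for the subproblem. It needs no constraint qualification, no summation over iterations and no use of the sufficient reduction assumption A4 of [13]. The idea of finding an interval of acceptable radii near a non-KKT point comes from [5], the closest earlier argument. Here the interval can be chosen independently of $k$, which keeps the proof short. The theorems in [5, 6, 8] concern other algorithms and need no condition on $f_{k+1}-f_k$. No result of [13] is used.

Sections 2 and 3 restate the acceptance rule and the algorithm. Section 4 proves the convergence results, and Section 5 gives the counterexamples.

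## 2. Preliminaries

The constraint violation is $h(x)=\theta(C(x))^2$, where $\theta(y)=\max\{0,y_1,\dots,y_m\}$. One may instead take $\theta(y)$ to be the Euclidean norm of the positive part of $y$. We use only that $\theta$ is Lipschitz, that $\theta(y)\ge\max\{0,y_1,\dots,y_m\}$, and that $\theta(y)=0$ for $y\le0$.

Fix an integer $M\ge1$ and numbers $\gamma\in(0,1)$ and $\lambda\in(0,1]$. Let $m(0)=1$ and $m(k)=\min\{k,M\}$ for $k\ge1$. Given weights $\lambda_{kr}\ge\lambda$ with $\sum_{r=0}^{m(k)-1}\lambda_{kr}=1$, put

$$\hat h_k=\max_{0\le r<m(k)}h_{k-r},\qquad F_k=\max\Big\{f_k,\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\Big\}.$$

A point $x$ is *acceptable to the filter* at iteration $k$ if

$$h(x)\le(1-\gamma)\hat h_k\qquad\text{or}\qquad F_k-f(x)\ge\gamma h(x). \tag{2}$$

This is criterion (9) of [13]. It takes the place there of the usual comparison with every stored filter entry.

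## 3. Description of algorithm

Fix any norm on $\mathbb R^n$ and let $e=(1,\dots,1)^T$. At $x_k$, with radius $\Delta$, the method first computes

$$z=\min\{\zeta\ge0:\ C_k+A_k^Ts\le\zeta e\ \text{ for some }\|s\|\le\Delta\}. \tag{3}$$

Taking $s=0$ shows that $z\le\sqrt{h_k}$. The *trial step* $d$ solves

$$\min\ q_k(s)=g_k^Ts+\tfrac12s^TH_ks\qquad\text{s.t.}\quad C_k+A_k^Ts\le ze,\quad\|s\|\le\Delta. \tag{4}$$

The quantities called $\mathrm{pred}^f_k$, $\mathrm{pred}^c_k$ and $\mathrm{rared}^f_k$ in [13] are, respectively,

$$P=-q_k(d),\qquad V=h_k-\theta(C_k+A_k^Td)^2,\qquad R=F_k-f(x_k+d).$$

Note that $V\le h_k$ and $R\ge f_k-f(x_k+d)$. The second acceptance test is

$$P<V\qquad\text{or}\qquad R\ge\rho P. \tag{5}$$

**Algorithm A** (Wang and Pu [13]).

**Step 0.** Take $\rho\in(0,1)$, $0<\gamma_0<\gamma_1\le1<\gamma_2$, a point $x_0$, a symmetric matrix $H_0$ and a radius $\Delta\ge\Delta_{\min}>0$. Put $k=0$.

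**Step 1.** Solve (3). Stop if $z>0$ and the computed $s$ is zero.

**Step 2.** Compute $d$ from (4). Stop if $d=0$.

**Step 3.** If $x_k+d$ violates (2), go to Step 5.

**Step 4.** If (5) holds, go to Step 6.

**Step 5.** Replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and return to Step 1.

**Step 6.** Put $x_{k+1}=x_k+d$. Choose the next radius in $[\Delta,\gamma_2\Delta]$, raising it to $\Delta_{\min}$ if it is smaller. Choose a symmetric $H_{k+1}$, increase $k$ by one and return to Step 1.

We write $d_k,P_k,V_k,R_k$ for the values at the accepted step.

**Remark 1.** Three details of [13] need interpretation. Its Step 4 contains an undefined symbol $\mathrm{rared}^c_k$, which we read as $\mathrm{pred}^f_k$, following its formula (16) and its proofs. We read its Step 6 as ensuring that each iteration starts with a radius of at least $\Delta_{\min}$. Finally, it sets $m(0)=0$, which leaves $\hat h_0$ undefined. The counterexample in Theorem 3 does not depend on these choices.

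## 4. Global convergence

Throughout this section, $\{x_k\}$ is an infinite sequence generated by Algorithm A, as in [13, Theorem 2].

**Assumptions:**

**A1.** The functions $f,c_1,\dots,c_m$ are of class $C^2$ on $\mathbb R^n$.

**A2.** All iterates lie in a compact set $S$.

**A3.** For some $0<a\le b$, we have $a\|s\|^2\le s^TH_ks\le b\|s\|^2$ for all $k$ and $s$.

**A4.** For some $\beta>0$, every trial step satisfies $V\ge\beta\Delta\min\{h_k,\Delta\}$.

**A5.** There is a constant $B$ such that every subproblem (4) solved during the run has a Lagrange multiplier $\mu\ge0$ for its linearized constraints with $\sum_i\mu_i\le B$.

**Remark 2.** A1–A4 are the standing assumptions of [13]. We list A4 only to verify it in the counterexamples. A5 is the multiplier hypothesis of [13, Theorem 1], on which the proof of [13, Theorem 2] relies. We take it to cover rejected as well as accepted steps. Section 5 shows that it cannot simply be dropped.

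**Definition.** A point $x$ is a *KKT point* of (1) if $C(x)\le0$ and some $\nu\ge0$ satisfies $g(x)+A(x)\nu=0$ and $\nu^TC(x)=0$.

Under A1–A3, Taylor's theorem and the Lipschitz continuity of $\sqrt h$ on bounded sets give a constant $L>0$ such that

$$f_k-f(x_k+s)\ge-q_k(s)-L\|s\|^2,\qquad h(x_k+s)\le2h_k+L\|s\|^2 \tag{6}$$

for all $k$ and all $\|s\|\le\max\{\Delta_{\min},\operatorname{diam}S\}$.

**Lemma 1.** Assume A1–A3 and A5. A trial step $d$ at $x_k$ with radius $\Delta$ satisfies

$$P\ge-q_k(s)-B\,\theta(C_k+A_k^Ts)+\tfrac a2\|s-d\|^2\qquad\text{for all }\|s\|\le\Delta. \tag{7}$$

*Proof.* The Lagrangian $\ell(s)=q_k(s)+\mu^T(C_k+A_k^Ts-ze)$ is a quadratic with Hessian $H_k$. It attains its minimum over $\|s\|\le\Delta$ at $d$, and $\ell(d)=-P$ by complementarity. Since $z\ge0$,

$$-P+\tfrac a2\|s-d\|^2\le\ell(s)\le q_k(s)+B\,\theta(C_k+A_k^Ts).\qquad\square$$

In particular, $s=0$ gives

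$$\tfrac a2\|d_k\|^2\le P_k+B\sqrt{h_k}. \tag{8}$$

**Lemma 2.** Assume A1–A3 and A5. If a subsequence $\{x_k\}_{k\in K}$ converges to a feasible point $x^*$ that is not a KKT point, then $\liminf_{k\in K}R_k>0$.

*Proof.* By Farkas' lemma there are a unit vector $p$ and $\varepsilon>0$ such that $g(x^*)^Tp=-2\varepsilon$ and $\nabla c_i(x^*)^Tp\le0$ whenever $c_i(x^*)=0$. Fix $\delta\in(0,\Delta_{\min}]$ so small that $t=\gamma_0\delta$ satisfies

$$C(x^*)+tA(x^*)^Tp\le0,\qquad bt\le\varepsilon,\qquad 2L\delta^2\le(1-\rho)\varepsilon t.$$

For any trial step at $x_k$ with $\Delta\ge t$, inequality (7) with $s=tp$ gives

$$P\ge-tg_k^Tp-\tfrac12bt^2-B\,\theta(C_k+tA_k^Tp).$$

The right side does not depend on $\Delta$, and its limit along $K$ is at least $\frac32\varepsilon t$. Thus, for all large $k\in K$,

$$2h_k\le\rho\varepsilon t,\qquad\text{and}\qquad P\ge\varepsilon t\ \text{ for every trial step with }\Delta\ge t. \tag{9}$$

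Fix such a $k$. If a trial radius lies in $[t,\delta]$, then (6) and (9) yield

$$R\ \ge\ P-L\delta^2\ \ge\ \rho P+L\delta^2\ \ge\ 2h_k+L\delta^2\ \ge\ h(x_k+d).$$

So (2) and (5) hold, and the step is accepted. The first radius tried at $x_k$ is at least $\delta$, and a rejection multiplies the radius by at least $\gamma_0=t/\delta$. The radii therefore cannot jump over $[t,\delta]$, and the accepted radius is at least $t$. By (9), $P_k\ge\varepsilon t>h_k\ge V_k$. Now (5) forces $R_k\ge\rho\varepsilon t$. □

**Theorem 1.** Assume A1–A3 and A5. The following are equivalent:

(a) every cluster point of $\{x_k\}$ is a KKT point of (1);

(b) $d_k\to0$;

(c) $f_{k+1}-f_k\to0$.

*Proof.* (c)⇒(a). Since $F_k$ is a convex combination of at most the last $M$ objective values, (c) gives $R_k=F_k-f_{k+1}\to0$. By (2),

$$h_{k+1}\le\max\{(1-\gamma)\hat h_k,\ R_k/\gamma\}.$$

Hence the finite number $\bar h=\limsup h_k=\limsup\hat h_k$ satisfies $\bar h\le(1-\gamma)\bar h$, so $\bar h=0$. Every cluster point is therefore feasible. As $R_k\to0$, Lemma 2 shows that it is a KKT point.

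(a)⇒(b). The sequence $(x_k,d_k)$ is bounded by A2. Let $(x^*,d^*)$ be a cluster point of it, and let $\nu$ be a KKT multiplier at $x^*$. Since $z\le\sqrt{h_k}$ and $h(x^*)=0$, the constraints of (4) give $C(x^*)+A(x^*)^Td^*\le0$. Using $P_k\le-g_k^Td_k$ and passing to the limit in (8), we get

$$\tfrac a2\|d^*\|^2\le-g(x^*)^Td^*=\nu^T\big(C(x^*)+A(x^*)^Td^*\big)\le0.$$

Thus $d^*=0$.

(b)⇒(c). The function $f$ is uniformly continuous on $S$. □

This completes the proof of the corrected theorem. We next give conditions on the constraint violation that imply (c). Let $U=\{k:R_k<0\}$ be the set of iterations at which the objective rises above its reference value.

The proof below uses the running maximum of [7]. Case (ii) also uses a level-crossing argument familiar from stochastic approximation (see [2]), together with the Morse–Sard theorem [9]: *the critical values of a $C^N$ function $\mathbb R^N\to\mathbb R$ form a set of measure zero.*

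**Theorem 2.** Assume A1–A3, A5 and one of the following:

(i) $\sum_{k\in U}\sqrt{h_k}<\infty$;

(ii) $h_k\to0$, and $f,c_1,\dots,c_m$ are of class $C^{n+m}$.

Then $\{f_k\}$ converges, and every cluster point of $\{x_k\}$ is a KKT point.

*Proof.* For $k\in U$, test (5) gives $P_k<V_k$ or $P_k<0$, so $P_k\le h_k$. By (8), both $-P_k$ and $\|d_k\|^2$ are then bounded above by a constant times $\sqrt{h_k}$. By (6), there is a constant $\kappa$ with

$$0<-R_k\le f_{k+1}-f_k\le\kappa\sqrt{h_k}\qquad(k\in U). \tag{10}$$

Thus $\eta_k=\max\{0,-R_k\}$ tends to zero in both cases. For $k\ge M$ put $W_k=\max_{0\le r<M}f_{k-r}$. Since $\lambda_{k0}\ge\lambda$,

$$f_{k+1}\le F_k+\eta_k\le\lambda f_k+(1-\lambda)W_k+\eta_k. \tag{11}$$

We claim that the bounded sequence $W_k$ converges. In case (i), this follows from $W_{k+1}\le W_k+\eta_k$ and $\sum\eta_k<\infty$.

In case (ii), suppose it does not converge, and take any $w$ with $\liminf W_k<w<\limsup W_k$. Infinitely many $k$ satisfy $W_k\le w<W_{k+1}$, and hence $f_k\le F_k\le w<f_{k+1}$. These indices lie in $U$, and $f_k\to w$ along them by (10). A cluster point $x^*$ of the corresponding iterates is feasible and has $f(x^*)=w$. By Lemma 2 it is a KKT point, with some multiplier $\nu$. Then $(x^*,\sqrt{\nu_1},\dots,\sqrt{\nu_m})$ is a critical point of

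$$(x,y)\mapsto f(x)+\sum_{i=1}^m y_i^2c_i(x)$$

with value $w$. The critical values thus contain an interval, contrary to the Morse–Sard theorem. This proves the claim.

Let $W=\lim W_k$ and $u_k=W-f_k$. Since $f_k\le W_k$, we have $\liminf u_k\ge0$. By (11), $\lambda u_k\le u_{k+1}+o(1)$, and therefore $u_k\le\lambda^{-j}u_{k+j}+o(1)$ for $1\le j\le M$. For each $k$ choose such a $j$ with $f_{k+j}=W_{k+M}$. Then $u_{k+j}=W-W_{k+M}\to0$, so $\limsup u_k\le0$. Hence $f_k\to W$, and Theorem 1 applies. □

**Corollary 1.** Assume A1–A3 and A5. Suppose that $h_{k+1}\le(1-\gamma)\hat h_k$ for all large $k$, or that $f_{k+1}\le F_k$ for all large $k$. Then $d_k\to0$ and every cluster point is a KKT point.

*Proof.* In the first case, $\hat h_k$ is eventually nonincreasing and $\hat h_{k+M}\le(1-\gamma)\hat h_k$, so $h_k$ decays geometrically. In the second case, $U$ is finite. Apply Theorem 2(i) and Theorem 1. □

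## 5. Counterexamples

The proof of [13, Lemma 4] considers only runs in which the same filter inequality holds at every late iteration. The two inequalities can, however, take turns forever. We obtain such a run from the classical two-cycle phenomenon for Newton's method, applied to the constraint.

**Theorem 3.** Apply Algorithm A to

$$\min\ \tfrac12(x-1)^2\qquad\text{s.t.}\quad c(x)=2x+\frac{\sin4\pi x}{4\pi}\le0,\qquad x\in\mathbb R,$$

with $x_0=-\frac14$, $H_k=1$ and $\Delta=1\ge\Delta_{\min}$, keeping the radius unchanged in Step 6. For every admissible choice of the other parameters, $x_k=(-1)^{k+1}/4$ for all $k$. Assumptions A1–A5 hold, but neither cluster point is a KKT point. Hence Lemma 4, Theorem 1 and Theorem 2 of [13] are false as stated.

*Proof.* We have $c(0)=0$ and $c'(x)=2+\cos4\pi x\ge1$. So the feasible set is $(-\infty,0]$, and $0$ is the only KKT point. Also $c(\pm\frac14)=\pm\frac12$ and $c'(\pm\frac14)=1$.

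At both points $z=0$. The linearized constraint is $d\le\frac12$ at $-\frac14$ and $d\le-\frac12$ at $\frac14$. The unconstrained minimizer $1-x_k$ of $q_k$ violates it in each case, so it is active at the solution of (4). This gives the exact values in Table 1.

| $x_k$ | $f_k$ | $h_k$ | $d$ | $\mu$ | $P$ | $V$ |
|---|---|---|---|---|---|---|
| $-1/4$ | $25/32$ | $0$ | $1/2$ | $3/4$ | $1/2$ | $0$ |
| $1/4$ | $9/32$ | $1/4$ | $-1/2$ | $5/4$ | $-1/2$ | $1/4$ |

Table 1

For the step from $-\frac14$ to $\frac14$, we have $R\ge\frac{25}{32}-\frac9{32}=\frac12$. This exceeds both $\gamma h(\frac14)$ and $\rho P$, so (2) and (5) hold. For the step from $\frac14$ to $-\frac14$, the new point has $h=0$, so (2) holds. Test (5) holds because $P<V$. Every trial step is therefore accepted.

A1–A3 are clear. A4 holds with $\beta=1$ because $V=h_k$ and $\Delta=1$. A5 holds with $B=\frac54$. □

**Remark 3.** Both steps pass (2) by comparison with the current pair $(h_k,f_k)$ alone, so it does not matter which older pairs are kept. Reading the undefined $\mathrm{rared}_k^c$ as a reduction of $h$ also changes nothing, since any such reduction is at most $\frac14$. The choices $H_0=1$ and $\Delta=1$ are those of the experiments in [13]. The BFGS update preserves $H_k=1$ on the cycle, because $f''=1$ and $c'(\frac14)=c'(-\frac14)$.

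**Remark 4.** With $H_k=1$ and $\Delta=1$, the failure persists for an open set of starting points. Near $\pm\frac14$ the steps are accepted for the same reasons, and the iteration is the Newton map $N(x)=x-c(x)/c'(x)$. Its derivative $N'=cc''/(c')^2$ vanishes at $\pm\frac14$, so the cycle is attracting.

Finally, A5 cannot be dropped from Theorems 1 and 2, even if A4 is assumed. Consider

$$\min\ x\qquad\text{s.t.}\quad x^2\le0,$$

with $x_0=-1$, $H_k=1$, constant radius $1$ and $\gamma\le\frac{15}{16}$. At $x_k\in[-1,0)$ we have $z=0$, and the trial step is $d=-x_k/2$. It is accepted because $h(x_k+d)=h_k/16$ and $P<0<V=h_k$. Thus $x_k=-2^{-k}$. Assumptions A1–A4 hold, as do condition (c) of Theorem 1 and both conditions of Theorem 2. Yet the limit $0$ is not a KKT point.
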